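# Neighborhood Graphs in Recursive Learning of Sparse Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Markov chains can be learned by recursively merging the two neighboring classes with the largest Bayes factor, where the neighbors come from a Delaunay triangulation. The triangulation was introduced to save computation. We ask how much posterior probability the restriction costs when the fitted order $m$ grows, and find that it can instead produce a large gain. With $N$ states, merging over all pairs misses the maximal log posterior by $N^{1-o(1)}$. For almost every binary source, merging along the triangulation misses it by at most $N^{1/3+o(1)}$. The fair coin is an exception: the algorithm returns $(1+o(1))\sqrt{8m}$ classes, against $2^{m/3+o(m)}$ for every biased coin. For larger alphabets we give sources on which the triangulation fails to attain the optimal exponent. A path along the Hilbert curve attains it for almost every source over any alphabet.

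**Keywords:** Bayes factor, clustering, Delaunay triangulation, Hilbert curve, sparse Markov chains.

## 1 Introduction

A sparse Markov chain (SMC) groups the states of a higher order chain into classes that share a transition distribution (García and González-López, 2010; Jääskinen et al., 2014). There are far too many partitions to enumerate. Xiong et al. (2016) therefore approximate the posterior mode by triangulating the estimated transition vectors and greedily merging neighbors. They motivate the triangulation as a way of skipping unpromising moves, and prove that each local comparison is consistent at a fixed order. This leaves open how close the output is to the mode when there are many states, and whether allowing all moves would bring it closer.

Earlier theory does not settle these questions. García and González-López (2010) and Majumder et al. (2022) prove consistency of partition estimates at a fixed order. Majumder et al. (2026) let the order grow, and obtain central limit theorems for additive functionals. In agglomerative clustering, Lee and Choi (2015) show that a Bayesian merging criterion reduces in a small variance limit to a criterion of the type of Ward (1963). Großwendt et al. (2019) prove that Ward's method is within a constant factor of optimal on the line. The term of the Bayes factor that disappears in such a limit turns out to govern our problem. Closest to our question, Randriamihamison et al. (2021) show, by a seven-point example and simulations, that a contiguity constraint can improve Ward's method.

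Here we prove global bounds for the exact Bayes factor recursion on three graphs. On the complete graph, a few clusters swallow their surroundings before competitors can form. On a path, rarely visited states act as barriers that prevent this, and the recursion attains the optimal exponent. For a binary alphabet the triangulation is a path, so this is a guarantee for the algorithm of Xiong et al. (2016) itself. The guarantee can fail when there are no rare states, or when the triangulation lets clusters grow around them.

Section 2 introduces the model and the benchmark given by the posterior mode. Section 3 treats the complete graph and the path, and Section 4 the Delaunay triangulation. Section 5 discusses the scope of the results. The proofs are in the appendix.

## 2 Sparse Markov chain models with redundant memory

Let $\mathcal X=\{1,\dots,J\}$ with $J\ge2$, and put
$$d=J-1,\qquad N=J^m,\qquad \beta=\frac d{d+2}.$$
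The *source* is a fixed stationary Markov chain of order $r\ge0$ with positive transition probabilities. We fit a model of order $m$ to a sequence $\mathbf x$ with $n$ transitions. Write $\pi_i$ for the stationary probability of the state $i\in\mathcal X^m$, and $\pi_*=\min_i\pi_i$. Throughout,
$$m\to\infty,\qquad n\ge\pi_*^{-A},\qquad \log n=O(m),\tag{1}$$
where $A$ is a sufficiently large absolute constant. Thus $m$ is a small multiple of $\log n$, and every state is observed often. The generating partition $S_0$ groups the states with equal true transition vectors.

We use the model of Jääskinen et al. (2014), with fixed Dirichlet hyperparameters $\alpha q_j>0$, $\sum_jq_j=1$, and a uniform prior on partitions. If $n_{u|j}$ counts the transitions from class $u$ to symbol $j$ and $n_u=\sum_jn_{u|j}$, then
$$p(\mathbf x|S)=\prod_{u\in S}\frac{\Gamma(\alpha)}{\Gamma(n_u+\alpha)}\prod_{j=1}^J\frac{\Gamma(n_{u|j}+\alpha q_j)}{\Gamma(\alpha q_j)}.\tag{2}$$

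**Definition 1** (Deficit). *Let $L_{\max}$ be the maximized likelihood of the ordinary Markov chain of order $m$. The deficit of a partition $S$ is $R(S)=2\log L_{\max}-2\log p(\mathbf x|S)\ge0$.*

The posterior mode $\hat S$ minimizes $R$, and the log posterior odds of $\hat S$ against $S$ equal $(R(S)-R(\hat S))/2$. All asymptotic statements hold in probability, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants that do not depend on $m$.

**Proposition 1.** *We have $R(\hat S)=N^{\beta+o(1)}$ and $R(S_0)=(1+o(1))dN$. Any partition with deficit at most $N^{\beta+o(1)}$ has $N^{\beta+o(1)}$ classes.*

*Proof.* See Appendix A.1. □

The exponent comes from the classical rate of vector quantization (Graf and Luschgy, 2000): the mode quantizes the estimation noise within each generating class. Rajkowski (2019) describes related splitting of a single population by a posterior mode. We use Proposition 1 only as a benchmark. The behavior of the algorithm also depends on how many states are nearly as rare as the rarest one.

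**Definition 2** (Rare state exponent).
$$g=\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}\ \frac{\log\#\{i:\pi_i\le N^\delta\pi_*\}}{\log N}.$$

**Example 1.** *Suppose the symbols are independent and exactly $k$ of them have the least probability. A state counted above contains $O(\delta m)$ other symbols, so $g=\log k/\log J$. Every biased coin has $g=0$, and the fair coin has $g=1$.*

**Example 2.** *Independent DNA symbols with $p_A=p_T=\gamma p_C=\gamma p_G$ and $\gamma>1$ have $g=1/2$, which is less than $\beta=3/5$.*

**Proposition 2.** *For each $r$ and $J$, Lebesgue almost every source has $g=0$. Every source has $g<1$, except that of independent uniform symbols.*

*Proof.* See Appendix A.2. □

## 3 Learning SMC models on a neighborhood graph

Let $BF_{uv}$ be the factor by which (2) changes when the clusters $u$ and $v$ are merged. We state the recursion of Xiong et al. (2016) for a general graph.

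> **Algorithm 1:** Recursive merging on a graph.
>
> **Data:** Transition counts and a graph $G$ on $\mathcal X^m$
>
> **Result:** A partition of $\mathcal X^m$
>
> 1. Start with every state in a cluster of its own.
> 2. Among pairs of clusters joined by an edge of $G$, find one with maximal $BF_{uv}$.
> 3. If there is such a pair and $BF_{uv}>1$, merge it and return to step 2. Otherwise stop.

Represent each state by the first $d$ coordinates of its posterior mean transition vector. We compare three outputs:

- $S_K$, obtained on the complete graph;
- $S_D$, obtained on the Delaunay triangulation of these points;
- $S_H$, obtained on the path that visits the points in Hilbert order.

The Hilbert order on $[0,1)^d$ has two properties that we need (Sagan, 1994). Each half-open dyadic cube is an interval of the order, and consecutive dyadic cubes of equal size share a face. For $d=1$ it is the usual order, so $S_H=S_D$. Sorting along a space-filling curve is a familiar device in geometric optimization (Platzman and Bartholdi, 1989). On the path, Algorithm 1 needs $O(N\log N)$ comparisons and $O(N)$ Bayes factors for any alphabet.

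Within a generating class, state $i$ behaves like a point of weight $\pi_i$ at $y_i=z_i/\sqrt{\pi_i}$, where the $z_i$ are independent standard normal vectors in $\mathbb R^d$. Let $w_u$ and $y_u$ be the total weight and the weighted centroid of a cluster. We show in Appendix A.1 that, up to a negligible error, the algorithm chooses the merge of least *cost*
$$\operatorname{cost}(u,v)=h\,|y_u-y_v|^2-d\log h,\qquad h=\frac{w_uw_v}{w_u+w_v}.\tag{3}$$

The first term is Ward's criterion, and the second favors heavy clusters. With unit weights, merging two coincident singletons costs $d\log2$, whereas a large cluster absorbs a singleton at distance $\Delta$ for about $\Delta^2$. A growing cluster can therefore reach far before another one starts.

**Theorem 1.** *For every source, w.h.p. $S_K$ has at most $m^C$ classes, and $R(S_K)=N^{1+o(1)}$.*

Any merge involving a singleton of weight $\varepsilon$ costs more than $d\log(1/\varepsilon)$. Rare states are thus merged late, and until then they cut a path into separate pieces. Under the condition $g\le\beta$ below, such cuts are available at the right spacing on every scale.

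**Theorem 2.** *For every source,*
$$R(S_H)\le N^{\max(\beta,g)+o(1)}.$$
*If $g\le\beta$, both the deficit and the number of classes of $S_H$ equal $N^{\beta+o(1)}$, as they do for the posterior mode.*

*Proof of Theorems 1 and 2.* See Appendices A.3 and A.4. □

By Proposition 2, deleting all but $N-1$ edges of the complete graph reduces the deficit by a power of $N$ for every source other than the uniform one.

## 4 Results for the Delaunay triangulation

For binary data, Theorem 2 applies to the original algorithm.

**Corollary 1.** *For every biased coin, and for almost every binary source of any given order, $R(S_D)=N^{1/3+o(1)}$ and $|S_D|=2^{m/3+o(m)}$.*

For a fair coin all states have the same weight, and there are no barriers.

**Theorem 3.** *For the fair coin, w.h.p. $cN\le R(S_D)\le CN$, and*
$$|S_D|=(1+o(1))\sqrt{8m}.$$

The constant has a simple explanation. The points $z_i$ span an interval of length about $2\sqrt{2m\log2}$, and the algorithm cuts almost all of it into pieces of length about $\sqrt{\log2}$.

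In two or more dimensions, scattered barriers no longer disconnect the graph.

**Theorem 4.** *Let $J\ge3$. There is $\gamma_0(J)$ with the following property. If the symbols are independent, and all ratios of their probabilities are integer powers of an integer $\gamma\ge\gamma_0(J)$, then*
$$R(S_D)\ge N^{\sigma-o(1)},\qquad \sigma=\beta+\frac8{d(d+2)(3d+4)}.$$

*Proof of Theorems 3 and 4.* See Appendices A.5 and A.6. □

| Source | Mode | Complete graph | Delaunay | Hilbert path |
|---|---|---|---|---|
| Biased coin | $1/3$ | $1$ | $1/3$ | $1/3$ |
| Fair coin | $1/3$ | $1$ | $1$ | $1$ |
| Example 2, large integer $\gamma$ | $3/5$ | $1$ | $\ge25/39$ | $3/5$ |

Table 1: The exponent of $N$ in the deficit. Smaller is better.

## 5 Discussion

The neighborhood graph affects the quality of the optimization as well as its speed. For almost every source, a path brings the recursion within $N^{\beta+o(1)}$ of the maximal log posterior. The Hilbert path is therefore a candidate for the extension to larger alphabets suggested by Xiong et al. (2016).

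This is a guarantee about optimization, and it does not imply recovery of $S_0$. Under the uniform partition prior the mode fragments the generating classes, and by Proposition 1 any optimizer that attains its exponent does so too. Unrestricted merging is the poorer optimizer but returns the smaller model.

The results are asymptotic, and we have not tried to optimize $A$, $\gamma_0$ or the factors $N^{o(1)}$. For $J\ge3$, Theorem 4 covers a special family of sources and gives only a lower bound. The exponent of the triangulation for a typical source over such an alphabet remains open.

## Appendix

### A.1 Gaussian reduction and proof of Proposition 1

Let $V\in S_0$ have transition vector $\theta_V$, and let $\Sigma_V$ be the covariance matrix of the indicators of the first $d$ symbols under $\theta_V$. As in Billingsley (1961), give each state $i\in V$ its own list of independent symbols with law $\theta_V$, and generate the chain by reading one new entry at each visit. Let $U_i(k)\in\mathbb R^d$ be the centered counts of the first $k$ entries.

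For bounded, centered, independent and identically distributed vectors in fixed dimension, the normalized sum of $k$ terms is within quadratic Wasserstein distance $O(k^{-1/2}\log k)$ of its normal limit (Zhai, 2018). With $k_i=\lfloor n\pi_i\rfloor$, there are thus independent standard normal vectors $z_i$ such that
$$E|U_i(k_i)-\sqrt{k_i}\,\Sigma_V^{1/2}z_i|^2\le C\log^2n.$$

The source mixes geometrically, so $\operatorname{Var}n_i\le Cmn$. Put $B=1/\pi_*\ge N$. The inequalities of Chebyshev and Kolmogorov and a union bound give, w.h.p. for all $i$,
$$|n_i-n\pi_i|\le B\sqrt n,\qquad |U_i(n_i)-\sqrt{n\pi_i}\,\Sigma_V^{1/2}z_i|\le2B^2n^{1/4}.$$
Also w.h.p. $\max_i|z_i|\le C\sqrt m$ and $\sum_i|z_i|^2=(1+o(1))dN$. We work on these events.

For $u\subseteq V$, the map $p\mapsto\sqrt n\,\Sigma_V^{-1/2}(p-\theta_V)$ sends both the empirical frequency $\hat p_u$ and the posterior mean to $y_u+O(B^{C_0}n^{-1/4})$, where $C_0$ is absolute. By Stirling's formula, a class $u$ contributes
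$$2\sum_{i\in u}n_i\,\mathrm{KL}(\hat p_i\|\hat p_u)+d\log n_u+\kappa(\hat p_u)+O(1/n_u)$$
to $R$, where $\kappa$ is smooth in the interior of the simplex. For $u\subseteq V$, Taylor expansion turns this into
$$Q(u)+d\log w_u+\Lambda_V+O(B^{C_0}n^{-1/4}),\tag{4}$$
where
$$Q(u)=\sum_{i\in u}\pi_i|y_i-y_u|^2,\qquad \Lambda_V=d\log n+\kappa(\theta_V).$$
Choose $A$ so large that all these errors are $o(\eta)$, where $\eta=N^{-5}$. Then also $\Lambda_V-d\log B\ge cm$.

A class that meets two generating classes contributes at least $cn\pi_*\gg Nm$, by Pinsker's inequality. Such classes occur neither in the mode nor during the algorithm. For refinements $S$ of $S_0$, write $Q(S)=\sum_{u\in S}Q(u)$. Then
$$Q(S)+cm|S|\le R(S)\le Q(S)+Cm|S|,\qquad Q(S)\le\sum_i|z_i|^2.\tag{5}$$

A merge increases $Q$ by $h|y_u-y_v|^2$, so (4) gives $2\log BF_{uv}=\Lambda_V-\operatorname{cost}(u,v)+o(\eta)$. Within each $V$, the run therefore has two properties.

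**(G1)** Each merge performed costs at most $\Lambda_V+\eta$, and at most $\eta$ more than any other available merge.

**(G2)** At the end, every available merge costs at least $\Lambda_V-\eta$.

Since $h\le1$, each merge increases $Q$ by at most $Cm$. We may multiply all weights by $a>0$ and all positions by $a^{-1/2}$. This preserves $Q$ and shifts $\Lambda_V$ and all costs equally. Since $|S_0|$ is bounded, we can treat one $V$ at a time.

*Proof of Proposition 1.* The value of $R(S_0)$ follows from $Q(V)=\sum_{i\in V}|z_i|^2-w_V|y_V|^2$, where the last term is $\chi^2_d$.

Divide each $V$ into $O(m)$ bands of weights $[w,2w)$. Divide each band by a grid of side $N^{-1/(d+2)}/\sqrt w$. This gives $N^{\beta+o(1)}$ classes at most, with $Q\le CN^\beta$. Hence $R(\hat S)\le N^{\beta+o(1)}$.

Some band has $M\ge cN/m$ states. Rescale its weights to $[1,2)$, so that its points have bounded densities. By Chernoff's bound, w.h.p. every cube of a grid of side $(m/M)^{1/d}$ contains at most $Cm$ of them. If $|S|\le N/m^3$, balls of radius $c|S|^{-1/d}$ around the centroids then contain at most half of the band. Therefore, simultaneously for all such refinements $S$ of $S_0$,
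$$Q(S)\ge cNm^{-1}|S|^{-2/d}.\tag{6}$$
The remaining assertions follow from (5) and (6), since $1-2\beta/d=\beta$. □

### A.2 Proof of Proposition 2

Give each edge of the de Bruijn graph on $\mathcal X^r$ the logarithm of its transition probability as length. For $r=0$ the graph has one vertex and $J$ loops. A state $i$ is a walk of length $\log\pi_i+O(1)$, and it decomposes into simple cycles and a bounded remainder. If $\mu$ is the least mean length of a simple cycle, then $\log\pi_*=\mu m+O(1)$.

Equality of two cycle means is a nontrivial analytic condition on the transition probabilities. Hence, for almost every source, a single cycle attains $\mu$. A walk with $\pi_i\le N^\delta\pi_*$ then has at most $C\delta m+C$ edges outside this cycle. It is determined by its starting vertex and by the positions and symbols of those edges. There are at most $\exp(C\delta\log(1/\delta)m+o(m))$ such walks, so $g=0$.

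Now let $\bar\mu$ be the average length of all edges. Changing one symbol changes $\log\pi_i$ by a bounded amount. By the bounded differences inequality (McDiarmid, 1989), for each $\delta>0$ only an exponentially small fraction of states has $\log\pi_i\le(\bar\mu-\delta)m$. Thus $g=1$ forces $\bar\mu=\mu$.

The uniform measure on the edges is a positive circulation. It is therefore a nonnegative combination of simple cycles in which any prescribed cycle has a positive coefficient. So all cycles have mean $\mu$, and all $\pi_i$ are within a constant factor of $J^{-m}$. The entropy rate is then $\log J$, which forces independent uniform symbols. □

### A.3 Proof of Theorem 1

Let $\varepsilon=m^{-3}$. Divide $V$ into $k\le m^C$ cells such that, for $i,j$ in the same cell,
$$|\log\pi_i-\log\pi_j|\le\varepsilon,\qquad \pi_i|y_i-y_j|^2\le\varepsilon^2.$$
In each cell, call the two states that remain singletons longest *reserved*, breaking ties arbitrarily. In a cell with one state, reserve that state. At most $2k$ merges involve a reserved singleton, and they divide the rest of the run into at most $2k+1$ *periods*.

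We claim that the number of nonsingleton clusters increases by at most one in each period. By (G2), each cell has at most one singleton at the end. The claim therefore gives at most $5k+1$ classes in $V$, and the theorem follows from (5) and (6).

Fix a period in which some singleton is merged. Call a cell *active* if one of its singletons is merged in the period. Its two reserved states are singletons throughout the period. Rescale so that the largest weight in an active cell is 1, and write the weights in active cells as $w_i=e^{-b_i}$ with $b_i\ge0$.

Comparison with a reserved pair shows that every merge in the period costs at most $d\log2+C\varepsilon$. Merging two singletons $i,j$ costs at least
$$d\log2+d(b_i+b_j)/2+h|y_i-y_j|^2.$$
Such a merge thus costs at least $d\log2$, and if it is performed, then $b_i$, $b_j$ and $|y_i-y_j|^2$ are at most $C\varepsilon$.

Call a nonsingleton cluster *young* if all its states were singletons when the period began. For a young cluster $u$, put
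$$\psi(u,i)=|y_i-y_u|^2+db_i,\qquad \Psi(u)=\frac1{w_u}\sum_{i\in u}w_i\psi(u,i).$$
We show by induction that there is at most one young cluster at any time, and that it has $\Psi\le m^{-3/2}$. A new pair has $\Psi\le C\varepsilon$.

Let $u$ be the young cluster, and set $t=w_u/(1+w_u)\ge2/3-o(1)$. For a singleton $i$ in an active cell, put $D_i=1-t+te^{b_i}$. Then (3) gives
$$G_i:=\frac{\operatorname{cost}(u,i)+d\log t}{t}=\frac{|y_i-y_u|^2}{D_i}+\frac dt\log D_i.$$
Since $1\le D_i\le e^{b_i}$ and $tb_i\le\log D_i\le tb_ie^{b_i}$,
$$G_i\ge db_i,\qquad e^{-b_i}\psi(u,i)\le G_i\le e^{b_i}\psi(u,i).\tag{7}$$

Some member of $u$ has $\psi\le\Psi(u)$. A reserved state $j$ of its cell has $\psi(u,j)\le\Psi(u)+C\varepsilon$. Because $\Psi(u)^2\le\varepsilon$, (7) gives $G_j\le\Psi(u)+C\varepsilon$. In particular, $\operatorname{cost}(u,j)\le d\log(3/2)+o(1)$. By (G1), no two singletons are merged while $u$ exists.

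If $u$ absorbs a singleton $i$, then (G1) gives $G_i\le\Psi(u)+C\varepsilon$. By (7), $\psi(u,i)\le\Psi(u)+C_1\varepsilon$, with $C_1$ independent of the step. The new cluster $u'$ satisfies $w_{u'}\Psi(u')\le w_u\Psi(u)+w_i\psi(u,i)$, so
$$\Psi(u')\le\Psi(u)+C_1\varepsilon\,w_i/w_{u'}\le\Psi(u)+C_1\varepsilon\log(w_{u'}/w_u).$$
Summing from the formation of the pair gives $\Psi(u')\le C\varepsilon m\le m^{-3/2}$, which closes the induction.

If $u$ merges with a nonsingleton cluster, it ceases to be young. No merge increases the number of nonsingleton clusters that are not young. This proves the claim. □

### A.4 Proof of Theorem 2

Fix $\delta\in(0,1)$ and put $Y=N^{\max(\beta,g)+\delta}$. We show that $Q(S_H)$ and $|S_H|$ are at most $N^{o(1)}Y$.

*Step 1: most states have a slightly rarer relative.* Choose $\delta'>0$ such that $\mathcal E=\{i:\pi_i\le N^{\delta'}\pi_*\}$ has at most $Y$ elements for large $m$. Cut each word into $O(\sqrt m)$ blocks of length at most $\sqrt m$, with the most recent $r$ symbols forming one block. For any words $a,b$, the ratio $\pi(ab)/(\pi(a)\pi(b))$ lies between two positive constants.

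Compare $i\notin\mathcal E$ with a rarest state, block by block. The product of the ratios of the block probabilities is at least $N^{\delta'}C^{-\sqrt m}$. Hence some block, other than that of the most recent $r$ symbols, has ratio at least $e^{c\sqrt m}$. Replace it by the corresponding block of the rarest state. This gives a state $i'$ in the same generating class with
$$C^{-\sqrt m}\pi_i\le\pi_{i'}\le\pi_i/m^2.$$
The map $i\mapsto i'$ is at most $N^{o(1)}$-to-one.

*Step 2: shells.* The points of $V$ lie in $O(m)$ shells, namely $I_1=\{|y|<2\}$ and $I_t=\{t\le|y|<2t\}$ for $t=2,4,8,\dots$. Assign each path edge within $V$ to the shell of its first endpoint. Only $O(1)$ edges join different generating classes, because dyadic cubes of a fixed size separate these classes.

Each merge contracts one edge. It suffices to show, for each shell, that contracting its edges adds at most $N^{o(1)}Y$ to $Q$, and that at most $N^{o(1)}Y$ of its edges remain.

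The states within distance $t/2$ of $I_t$ have total weight at most $CN/t^2$. This is trivial for $t=1$, and otherwise follows from $\sum_i\pi_i|y_i|^2\le CN$. Define
$$F(\varepsilon)=\sum_{i\in V,\ \pi_i\le\varepsilon}(t^2\pi_i)^{d/2}.$$
The expected number of states with $\pi_i\le\varepsilon$ and $|y_i|\le3t$ is at most $CF(\varepsilon)$. So their number is at most $m^2F(\varepsilon)$, except with probability $O(m^{-2})$, which allows a union bound over the shells. Step 1 gives
$$F(m^2\varepsilon)\le N^{o(1)}F(\varepsilon)+m^dY\qquad(\varepsilon\le t^{-2}).\tag{8}$$

Suppose that $F(t^{-2})\le Y$. All states in $I_t$ have $\pi_i\le m^2/t^2$, so by (8) there are at most $N^{o(1)}Y$ of them. Each merge adds at most $Cm$ to $Q$, and both bounds follow.

*Step 3: barriers.* Otherwise, let $\varepsilon\in[\pi_*,t^{-2}]$ be least with $F(\varepsilon)>Y$. Applying (8) at $\varepsilon/2$ gives $F(8\varepsilon)\le N^{o(1)}Y$. Call the states of weight at most $\varepsilon$ *barriers*, and put $a=t(m^2/Y)^{1/d}$. Note that $\eta\ll a\ll t$.

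Consider the dyadic cubes of one fixed size whose images in the $y$ coordinates have diameter between $a$ and $2a$ and lie in $\{|y|\le3t\}$. On that set, the position of a barrier $i$ has density at least $c\pi_i^{d/2}$. The middle half of such a cube is therefore free of barriers with probability at most
$$\exp\{-c(a/t)^dF(\varepsilon)\}\le e^{-cm^2}.$$
So w.h.p. each of these cubes contains the posterior mean of a barrier.

Let $T$ be the moment just before the first merge in $V$ of cost at least $d\log(1/\varepsilon)$, or the end of the run if there is none. At $T$ all barriers are still singletons. Clusters are intervals of the path, and consecutive cubes touch. Hence each cluster meeting $I_t$, together with its successor, has diameter at most $Ca$. The edges of the shell contracted before $T$ have therefore added at most
$$Ca^2N/t^2\le Cm^4NY^{-2/d}\le Cm^4Y\tag{9}$$
to $Q$.

Now consider an edge of the shell that remains at $T$, leading from a cluster $u$ to its successor $v$. At most $2m^2F(8\varepsilon)$ such edges have $\min(w_u,w_v)<8\varepsilon$. For the others, $h\ge4\varepsilon$. By (G1) or (G2), their cost is at least $d\log(1/\varepsilon)-\eta$, so
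$$h|y_u-y_v|^2\ge d\log4-\eta\ge1.$$
Thus $w_u\ge h\ge ca^{-2}$, and the number of these edges is also bounded by (9), up to a constant.

At most $N^{o(1)}Y$ edges of the shell remain at $T$, and each later contraction adds at most $Cm$ to $Q$. Since $\delta$ is arbitrary, (5) and Proposition 1 complete the proof. □

### A.5 Proof of Theorem 3

Rescale the weights to 1, so that the points are $N$ independent standard normal variables. W.h.p. their spacings exceed $N^{-3}$, so the graph is the path in their natural order. Call a merge of two singletons a *birth*. At distance $\Delta$, a birth costs $\log2+\Delta^2/2$. Absorbing a singleton into a cluster of size $s\ge2$ costs
$$t\Delta^2-\log t,\qquad t=s/(s+1).\tag{10}$$
This lies between $\min(\Delta^2,1)$ and $\Delta^2+\log(3/2)$.

*Step 1: an interval $I$ of length $1/2$ contains at most one final class.* If a singleton and a nonsingleton cluster are adjacent and both contained in $I$, merging them costs at most $1/4+\log(3/2)<\log2-\eta$. So whenever a birth occurs in $I$, all clusters contained in $I$ are singletons. Hence $I$ never contains two nonsingleton clusters. If it contained two final classes, it would contain two adjacent ones, one of them a singleton, contrary to (G2).

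An interval of length $\ell$ therefore meets $O(\ell+1)$ final classes. In particular $O(1)$ classes meet $[-1,1]$, so $Q(S_D)\ge cN$ by the Glivenko–Cantelli theorem. With (5), this proves the assertion about $R$.

*Step 2: regularity of the sample.* Fix $\delta\in(0,1/20)$, and put
$$\rho=\sqrt{\log2},\qquad X=\sqrt{2\log N},\qquad x_0=m^{1/4},\qquad x_1=(1-\delta)X.$$
W.h.p. all points lie in $[-X,X]$, and the following hold.

(a) Every interval of length $1/m$ in $[0,x_1+3]$ contains at least $N^{\delta/2}$ points.

(b) For $y\in[x_0,x_1+1]$, the mean of the points in $[y,\infty)$ is at most $y+\delta$.

(c) For $y\in[x_0,x_1]$, some spacing within $(y,y+\delta)$ is smaller, by at least $N^{-2}$, than every spacing within $[y+\delta,\infty)$.

Chernoff's bound gives (a). For (b), apply Chebyshev's inequality on a grid of mesh $\delta/4$, using that the normal mean excess over $a$ is at most $1/a$.

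For (c), let $a\in(y,y+\delta/4]$ be a grid point. Put $\zeta=e^{\delta a/4}/(N\varphi(a))^2\ge N^{-2}$, where $\varphi$ is the normal density. Except with exponentially small probability, $[a,a+1/a]$ contains at least $cN\varphi(a)/a$ points. By the birthday bound, two of them are within $\zeta$, except with probability at most $\exp(-ce^{\delta a/4}/a)$. The expected number of pairs in $[a+\delta/2,\infty)$ that are within $2\zeta$ is at most
$$CN^2\zeta\,\varphi(a+\delta/2)^2\le Ce^{-3\delta a/4}.$$
These failure probabilities sum to $o(1)$ over the grid.

*Step 3: the front advances by at most $\rho+3\delta$.* Call a birth *outer* if it lies to the right of all existing nonsingleton clusters. Let $f_k$ be the rightmost point of these clusters just before the $k$th outer birth, with $f_1=-\infty$. Suppose that $\bar f=\max(f_k,x_0)\le x_1$.

By (c) and (G1), the left point of the new pair is below $\bar f+\delta$. By (b), the cluster containing the pair always has its centroid at or below $\bar f+2\delta$.

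As long as the points near $\bar f+2$ are singletons, (a) provides a birth of cost $\log2+o(1)$. By (10), the cluster then absorbs only singletons within $\rho+o(1)$ of its centroid, so it does not reach these points before another outer birth. By (G2), that birth must occur, and
$$f_k<f_{k+1}\le\bar f+\rho+3\delta<\bar f+1.$$

*Step 4: the front leaves permanent boundaries.* Suppose that $x_0\le f_k\le x_1+1$, and let $u$ be the cluster ending at $f_k$. At the $k$th outer birth, absorbing the next point into $u$ costs at least $\log2-\eta$. By (10), its distance from $y_u$ satisfies $\Delta^2\ge\log(4/3)-\eta$. By (a), $u$ therefore contains at least $N^{\delta/2}$ points. Using (10) again, now with $t=1-o(1)$, gives
$$y_u\le f_k-\rho+o(1).\tag{11}$$

This inequality persists while the boundary just after $f_k$ survives, because $u$ can then grow only to the left. A merge across the boundary has $h=1-o(1)$ or $h\ge2-o(1)$, and so costs at least
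$$h(\log2-o(1))-\log h\ge\log2-o(1).\tag{12}$$

Assume now that $f_k\le x_1$. The newly born cluster $v$ has its centroid in $(f_k,f_k+2\delta]$. Until it contains every point of this interval, it can absorb an adjacent singleton at cost at most $\log(3/2)+4\delta^2$. During this time there is consequently no birth and no merge across the boundary. Afterwards $h\ge N^{\delta/2}/2$, and the left side of (12) exceeds $\Lambda_V+\eta$. The boundary is therefore permanent.

At the next outer birth, $v$ consists of the points in $(f_k,f_{k+1}]$. Applying (11) to $v$ gives $f_{k+1}\ge f_k+\rho-o(1)$.

Thus $[x_0+1,x_1-1]$ is covered by consecutive intervals $(f_k,f_{k+1}]$ of lengths in $[\rho-\delta,\rho+3\delta]$, each of which is one final class. By symmetry the same holds on the negative axis. By Step 1, the rest of $[-X,X]$ meets $O(\delta X)$ classes. Since $\delta$ is arbitrary, $|S_D|=(2+o(1))X/\rho=(1+o(1))\sqrt{8m}$. □

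### A.6 Proof of Theorem 4

The weights take $O(m)$ values. Rescale so that the most frequent value is 1. Call its $M\ge cN/m$ states *main*, and call the others *heavy* or *light* according to their weight. Heavy weights are integers, and light weights are at most $1/\gamma$. Put
$$U=[1,4]^d,\qquad U_1=[3/2,7/2]^d,\qquad U_0=[2,3]^d,\qquad W=m^4.$$

*Step 1: geometry.* We use a Peierls argument (see Grimmett, 1999). On $U$, the main points have total density between $c_dM$ and $M$. The other points have total density at most
$$M\sum_{k\ne0}\gamma^{kd/2}e^{-\gamma^k/2}\le C_dM/\gamma,$$
where $c_d$ and $C_d$ depend only on $d$.

In this step we measure distances in the metric of the triangulation, scaled to give the same volume as the $y$ coordinates. The two metrics agree up to constant factors. Tile space by cubic cells of side $s=(L/M)^{1/d}$. W.h.p. no point is within $C\eta$ of a cell boundary, so the $y_i$ and the posterior means occupy the same cells.

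Call a cell in $U$ *bad* if it contains no main point, or contains a point that is not main. Any $k$ given cells are all bad with probability at most $(e^{-c_dL}+C_dL/\gamma)^k$. Call two cells *linked* if their centers are within $20\sqrt d\,s$. At most $(C_d')^k$ link-connected sets of $k$ cells contain a given cell. Choose $L$, and then $\gamma_0\ge3$, large in terms of $d$. Then w.h.p. every link-connected set of bad cells has at most $m$ members. Also w.h.p. each cell in $U$ holds at most $m$ points.

The endpoints of a Delaunay edge lie on the boundary of an empty ball. If its radius is at most $3\sqrt d\,s$, their cells are linked. Otherwise, move both endpoints a distance $2\sqrt d\,s$ toward the center. The cells met by the resulting segment are empty, and they form a linked chain between the cells of the endpoints. Since points in $U$ have weight at most $Cm$, we obtain the following.

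(i) Every edge with an endpoint in $U_1$ has length at most $Cms$.

(ii) Every connected set of heavy states in $U_1$ has weight at most $Cm^3\le W$.

Let $D=N^{(\sigma-1)/2}$, so that $m^2s\ll D\ll1$. Consider rectangles that are $\lceil D/s\rceil$ cells long, $m^2$ cells wide, and one cell thick in the remaining directions. Place them periodically in the interior of $U_0$, with gaps of $\lceil10\sqrt d\rceil$ cells. Their number $\Pi$ is of order $Ms/(m^2D)$.

Each rectangle is crossed lengthwise by a chain of cells whose centers are farther than $3\sqrt d\,s$ from those of all bad cells. Otherwise, planar duality would give a link-connected set of at least $cm^2$ bad cells. Follow the polygonal line through the centers of the chain. The sample points nearest to the points of this line are main, and lie within $\sqrt d\,s$ of it. By the duality of Voronoi cells and the triangulation, they form a connected set, which we call a *strand*. The $\Pi$ strands are disjoint.

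*Step 2: two short clusters cannot touch.* Let $T$ be the moment just before the first merge of cost at least $d\log\gamma$, or the end of the run if there is none. Until $T$ the light states are singletons, and all other clusters have integer weights. Call a cluster at $T$ *short* if its diameter is at most $\ell=W^{-2}$, and *long* otherwise. We claim that no edge between main points of $U_0$ joins two different short clusters.

Suppose that such an edge joins $u$ and $u'$. Then $u\cup u'$ is connected and has diameter at most $3\ell$. Up to time $T$ it is a union of clusters, which we call *pieces*. A piece is *small* if its weight is at most $W$, and *big* otherwise. Merging pieces of weights $a\le b$, with $a\le W$, costs
$$d\log(1/a+1/b)+O(W^{-3}).\tag{13}$$

Call a merge anywhere in the graph *expensive* if its cost is at least $\tau=d\log(1+1/(W+\tfrac12))$. The cost (13) exceeds $\tau$ if $a=1$ and $b\le W$. In all other cases it is below $\tau-cW^{-2}$.

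The *checkpoints* are $T$ and the moments just before the expensive merges that precede $T$. At a checkpoint, every available merge costs at least $\tau-\eta$. Hence two adjacent pieces are either both big, or both small with an expensive merge between them. By connectivity, the pieces are all big or all small.

At $T$ they are big, since merging $u$ and $u'$ costs at least $d\log\gamma-\eta$, whereas (13) is at most $d\log2+o(1)$. At the first checkpoint they are small. Indeed, by (ii) they remain small until a main singleton among them is first merged, and that merge is expensive.

So there are two consecutive checkpoints with all pieces small at the first and all big at the second. Only the first merge between these checkpoints is expensive. It lies outside at least one of the two clusters, say $u'$. Some merge within $u'$ must occur before the second checkpoint. The first such merge joins two small pieces that were already adjacent at the first checkpoint, so it is expensive. This contradiction proves the claim.

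*Step 3: counting.* Fix $\delta>0$, and suppose that $Q\le N^{\sigma-\delta}$ at $T$. A strand contained in one cluster has at least $cD/s$ points at distance at least $cD$ from the centroid. If half of the strands were of this kind, then
$$Q\ge c\Pi D^3/s=N^{\sigma-o(1)},$$
which is impossible. By Step 2, at least half of the strands therefore contain a point of a long cluster.

By (i) and connectivity, a long cluster meeting $U_0$ has at least $c\ell/(ms)$ points at distance at least $\ell/8$ from its centroid. It thus contributes at least $N^{1/d-o(1)}$ to $Q$. Hence there are at most $N^{\sigma-1/d-\delta/2}$ such clusters.

Put $\varrho=N^{-(\sigma-1/d)/d}$. We have $\varrho\ge D$, because $\sigma\le(d^2+2)/(d(d+2))$. A ball of radius $\varrho$ therefore meets at most $C\varrho^d\Pi$ strands, and the balls around the centroids of these long clusters meet $o(\Pi)$ strands in all. At least $\Pi/3$ main points are consequently farther than $\varrho$ from their own centroids. Thus
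$$Q\ge\Pi\varrho^2/3=N^{1-\frac1d+\frac{1-\sigma}2-\frac2d\left(\sigma-\frac1d\right)-o(1)}=N^{\sigma-o(1)},$$
where the last equality follows from the value of $\sigma$. This is again a contradiction. Since $Q$ does not decrease after $T$, (5) proves the theorem. □
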